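\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\pA}{\boldsymbol{A}}
\newcommand{\px}{\boldsymbol{x}}
\newcommand{\py}{\boldsymbol{y}}
\newcommand{\pe}{\boldsymbol{e}}
\newcommand{\pI}{\boldsymbol{I}}
\newcommand{\hx}{\hat{\boldsymbol{x}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Zm}{\mathbb{Z}_m}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\mri}{\mathrm{i}}
\newcommand{\mrd}{\,\mathrm{d}}

\title{Exact Divergence Threshold and Sharp Rates for the Expected
Reconstruction Risk of Trigonometric Polynomial Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the expected risk of recovering a trigonometric polynomial with $N$
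coefficients by the pseudoinverse from $m$ noisy samples. Each point of an
equidistant grid is moved independently and uniformly within a window of $L$ grid
spacings, so that $L=m$ is independent uniform sampling. Xu and Shen recently stated
that the risk is infinite for $L=m$ and for $L=1$, and bounded it for very small $L$.
We decide finiteness for all parameters: the risk is finite exactly when $L<1$, or
$L=1$ and $m>N$, or $L>1$ and $m-N\ge\max\{2,L/2\}$. This corrects both divergence
statements and extends them to every window. We then find the order of the risk for
every fixed $L$, uniformly in $m$ and $N$ and including all logarithmic factors. As
$R=m/(m-N)$ grows, the noise amplification stays bounded for $L<1$, has order
$\log R$ for $L=1$, and has order $R$ for $1<L\le2$. For larger windows it is an
explicit power of $R$ times a power of $\log R$. The rate changes at every integer
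value of $L$, and the exponent of $R$ is asymptotic to $(3-2\sqrt2)L$.
\end{abstract}

\noindent\textbf{Keywords:} Trigonometric Polynomials, Jittered Sampling, Phase
Transition, Expected Reconstruction Risk

\section{Introduction}
This paper concerns the recovery of a trigonometric polynomial from noisy values at
random nodes. The problem is a basic model for nonuniform Fourier analysis \cite{DR}
and for the fitting of scattered data \cite{RS}. The mean squared error of least
squares is a sum of inverse squared singular values of a Fourier--Vandermonde matrix.
Its expectation can therefore be dominated by rare configurations in which several
nodes almost coincide. We determine when such configurations make the expectation
infinite, and how much they contribute when it is finite.

\subsection{Sampling Models}
Let $\Gamma=\{-q,\dots,q\}$, $N=2q+1\ge3$ and $m\ge2$. The polynomial
$\sum_{k\in\Gamma}x_ke^{2\pi\mri kt}$ is sampled at nodes $t_1,\dots,t_m$ drawn from
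one of two models \cite{BG,XS}.
\begin{itemize}
\item[(a)] The nodes are independent and uniform on $[0,1)$.
\item[(b)] The nodes are $t_l=(l-1)/m+\delta_l \pmod 1$, where the $\delta_l$ are
independent and uniform on $(0,T)$.
\end{itemize}
We allow every $T\in(0,1]$, so model (a) is the case $T=1$ of model (b). The width of
the window, measured in grid spacings, is
\[
L=mT\in(0,m].
\]
Put $A_{l,k}=e^{2\pi\mri kt_l}$, $\py=\pA\px+\pe$ and $\hx=\pA^\dagger\py$. The
nodes, $\px$ and $\pe$ are independent, $\E[\px\px^*]=\pI_N$, and $\pe$ is centered
with $\E[\pe\pe^*]=(\epsilon^2/m)\pI_m$, $\epsilon>0$. Almost surely the nodes are
distinct and $\pA$ has rank $r=\min\{m,N\}$. The bias--variance decomposition
\cite[Theorem~1]{XS} then gives
\begin{equation}\label{eq:risk}
\E\|\hx-\px\|^2=\frac{\epsilon^2}{m}\,\E S+N-r,
\qquad S=\|\pA^\dagger\|_F^2=\sum_{i=1}^r\frac1{\sigma_i^2(\pA)}.
\end{equation}
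All our results are stated for the noise amplification $\E S$.

\subsection{Problem Set-up}\label{sec:setup}
Xu and Shen \cite[Theorems~6 and~8]{XS} state that $\E S=\infty$ when $T=1$ and when
$T=1/m$, with no restriction on $m$ and $N$. Their proofs use an upper bound for
$\sigma_r(\pA)$ proportional to the smallest distance between two nodes
\cite[Proposition~5]{XS}. That bound is correct for $m\le N$, but it fails for $m>N$.
Indeed, if $N$ of the nodes are equidistant, then $\sigma_N(\pA)\ge\sqrt N$ wherever
the other nodes lie. So the question of divergence has to be reconsidered for $m>N$.

The finite bounds in \cite[Theorems~14 and~15]{XS} are perturbative. For $m\ge N$
they assume $T<(\sqrt2-1)/(\pi N^{3/2})$. Near the interpolation threshold $m=N$ they
cover only $L=O(N^{-1/2})$, and Xu and Shen leave sharper bounds there as an open
problem. We ask two questions for arbitrary $L$. When is $\E S$ finite? When it is
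finite, how large is it?

\subsection{Contribution}
Theorem~\ref{thm:finite} answers the first question for all $m$, $N$ and $T$. For
$L>1$ the condition is $m\ge N+2$ together with
\[
m\ge\frac{N}{1-T/2}.
\]
Theorems~\ref{thm:narrow} and~\ref{thm:wide} answer the second question with matching
upper and lower bounds. For $L\le1$ the constants are absolute, and the bounds cover
both sides of the interpolation threshold. For example,
$\E S\asymp\log\frac{e}{1-L}$ when $m=N$ and $L<1$. For $L>1$ the constants depend
only on $L$, and we obtain a different rate of divergence for each value of
$\lceil L\rceil$.

The proofs treat the $m-N$ surplus samples as a budget for discarding nodes.
Discarding a node relieves a near collision, but it increases the influence of the
other near collisions within about $m/(m-N)$ grid spacings. The rates come from the
balance of these two effects.

\subsection{Related Work}
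For independent nodes, Bass and Gr\"ochenig \cite{BG} estimated the condition number
in probability, and Tucci and Whiting \cite{TW} showed that square matrices are
severely ill-conditioned. Mourtada \cite{Mou} proved $\E S\ge N/(m-N+1)$ for every
isotropic design with $m\ge N$ i.i.d.\ rows, and gave upper bounds under a small-ball
condition. Jittered rows are not identically distributed when $T<1$, and our results
show that the order $N/(m-N)$ near the threshold is correct, among fixed windows,
only for $1<L\le2$.

For perturbed grids with $m=N$, the polynomial version of Kadec's $1/4$ theorem
\cite{MS,YT} gives $S=O(1)$ for fixed $L<1/2$. Austin and Trefethen \cite{AT} studied
larger perturbations. For $1/2\le L<1$, Chen, Lin and Zhang \cite{CLZ} recently
proved $\|\pA^{-1}\|\lesssim N^{2L-3/2}\log N/(1-L)$ in our notation, and showed that
this worst-case bound is sharp up to the logarithm. It gives
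$S\lesssim N^{4L-2}\log^2N/(1-L)^2$. Our bound for $\E S$ does not grow with $N$ and
is logarithmic in $1/(1-L)$. For random jitter, Nordio, Chiasserini and Viterbo
\cite{NCV} computed the moments of the limiting eigenvalue distribution at a fixed
aspect ratio. Such limits do not bound the inverse moment in \eqref{eq:risk} from
above.

Several of our tools have precedents. Chistyakov and Lyubarskii \cite{CL} estimated
entire functions with randomly perturbed zeros, and Proposition~\ref{pro:cardinal} is
a periodic estimate of that kind. Products of Lagrange polynomials and localizing
kernels are standard for clustered nodes \cite{KN,LL}. We also use the exchange
argument for Fekete points, the Taylor expansion of Duffin and Eachus \cite{DE}, and
Hepp's decomposition of singular integrals into sectors \cite{Hepp}. The divergence
argument for $m\le N$ is that of \cite{XS}.

\subsection{Notation and Organization}
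We put $\kappa=\lceil L\rceil$ and $s=m-N$, and $R=m/s$ when $s\ge1$. We also put
\[
b=1\quad\text{if }L\le1,\qquad b=\max\{2,\lceil\kappa/2\rceil\}\quad\text{if }L>1.
\]
Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$, $\asymp$ and
$O(\cdot)$ are absolute when $L\le1$ and depend only on $L$ when $L>1$.

We rescale the circle to $\mathbb R/m\mathbb Z$ and index the nodes by
$\Zm=\mathbb Z/m\mathbb Z$. For a point $u$ of this circle, $|u|$ is its distance
from $0$, and
\[
\langle u\rangle=1+|u|,\qquad \rho(u)=\min\{1,|u|\},\qquad z(u)=e^{2\pi\mri u/m}.
\]
After a common rotation the nodes are $u_l=l+\xi_l$, with $\xi_l$ independent and
uniform on $(-L/2,L/2)$. Thus $u_l$ is uniform on the open arc $I_l=(l-L/2,l+L/2)$.
We write $z_l=z(u_l)$, $\rho_{li}=\rho(u_l-u_i)$ and
$X_l=\prod_{i\ne l}\rho_{li}^{-1}$. Let $\cP_n$ be the space of polynomials in $z(u)$
of degree at most $n$, regarded as functions of $u$. Neither the rotation nor
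multiplication of row $l$ by $z_l^q$ changes the singular values. We may therefore
regard $\pA$ as the matrix that evaluates $\cP_{N-1}$ at the nodes.

Section~\ref{sec:main} states the results, Section~\ref{sec:table} evaluates the
rates, and Section~\ref{sec:concl} concludes. The theorems are proved in
Appendix~\ref{app:thm} and the propositions in Appendix~\ref{app:pro}.

\section{Non-asymptotic Analysis}\label{sec:main}
We begin with the exact criterion for finite risk.

\begin{theorem}\label{thm:finite}
Let $0<T\le1$ and $L=mT$. The risk $\E\|\hx-\px\|^2$ is finite if and only if one of
the following holds:
\begin{itemize}
\item[\rm(i)] $L<1$;
\item[\rm(ii)] $L=1$ and $m>N$;
\item[\rm(iii)] $L>1$ and $m-N\ge\max\{2,L/2\}$.
\end{itemize}
The same criterion decides whether $\E[\sigma_r^{-2}(\pA)]$ is finite.
\end{theorem}

For $L\ge1$ the criterion is equivalent to $s\ge b$. The next five propositions are
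the tools for this theorem and for the quantitative results. The first expresses
$\E S$ through the Lagrange polynomials of all $m$ nodes,
\[
\ell_l(u)=\prod_{i\ne l}\frac{z(u)-z_i}{z_l-z_i}.
\]

\begin{proposition}\label{pro:var}
Let $m\ge N$. For a point $u$ that is not a node, put
\begin{equation}\label{eq:K}
K(u)=\min\Big\{\sum_l|Q(u_l)\ell_l(u)|^2:\ Q\in\cP_s,\ Q(u)=1\Big\}.
\end{equation}
Then $\E S=\E\int_0^1K(u)\mrd u$. Moreover $S\ge N/m$, and $S\le4N/m$ if $NT\le1/4$.
\end{proposition}

The effect of distant nodes on $\ell_l$ is described by the sums
\[
W_p=\sum_{i\ne p}\chi(p-i)\,\xi_i\quad(p\in\Zm),\qquad
\chi(u)=\frac\pi m\cot\frac{\pi u}{m}.
\]

\begin{proposition}\label{pro:cardinal}
For $l,p\in\Zm$ and $u\in[p,p+1]$,
\begin{equation}\label{eq:cardinal}
|\ell_l(u)|\asymp\frac{e^{W_l-W_p}}{\langle l-p\rangle}
\prod_{i\ne l}\frac{\rho(u-u_i)}{\rho_{li}}.
\end{equation}
For every $\gamma>0$ there is a constant $c(\gamma,\kappa)$ such that, for every set
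$J$ of at most $3\kappa+3$ indices,
\begin{equation}\label{eq:expmom}
\E\big[e^{\gamma|W_p|}\,\big|\,\xi_i,\ i\in J\big]\le c(\gamma,\kappa).
\end{equation}
\end{proposition}

We next consider nearby nodes. Counting the integers in an interval gives
\begin{equation}\label{eq:count}
\begin{gathered}
\text{every point lies in at most $\kappa$ of the arcs $I_l$,}\\
\text{every arc of length less than $1$ contains at most $\kappa+1$ nodes.}
\end{gathered}
\end{equation}
Join $l$ and $i$ when $|u_l-u_i|\le1/(2\kappa+2)$, and call the connected components
\emph{clusters}. A connected set of $\kappa+2$ nodes would lie in an arc of length
$1/2$, contrary to \eqref{eq:count}. Hence the nodes of each cluster lie in an arc of
length $1/2$, and each cluster belongs to the deterministic family
\[
\cF=\{C\subset\Zm:\ 1\le\#C\le\kappa+1,\ |l-i|\le\kappa+1\text{ for all }l,i\in C\}.
\]
If $C\in\cF$, $0\le j<\#C$, and the nodes of $C$ lie in an arc of length $1/2$, put
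\[
Z_j(C)=\min_{J\subset C,\ \#J=\#C-j}\ \max_{l\in J}\
\prod_{i\in J\setminus\{l\}}\rho_{li}^{-1}.
\]
In all other cases put $Z_j(C)=0$. This variable measures how degenerate $C$ remains
after the best choice of $j$ nodes is discarded. It depends only on
$(\xi_l)_{l\in C}$. For $L>1$ and $1\le j<b$, define $\theta_j\in(1,2)$ by
\[
\theta_j=\frac{\kappa-1}{\kappa-1-j}\quad\text{if }2j<\kappa-1,\qquad
\theta_j=2-\frac1{j+1}\quad\text{otherwise}.
\]

\begin{proposition}\label{pro:tails}
Let $C\in\cF$ and $y>0$.
\begin{itemize}
\item[\rm(i)] If $L\le1$, then $\PP[Z_0(C)>y]\le y^{-2}$ and $Z_1(C)\le1$. If $L<1$,
then also $Z_0(C)\le1/(1-L)$.
\item[\rm(ii)] If $L>1$, then $\E Z_b(C)^2\lesssim1$, and
\[
\PP[Z_0(C)>y]\lesssim\frac{\log^{\kappa-2}(e+y)}{y},\qquad
\PP[Z_j(C)>y]\lesssim y^{-\theta_j}\quad(1\le j<b).
\]
\item[\rm(iii)] If $L>1$, $2\le h\le\kappa$ and $0<a\le1$, then
\[
\PP[u_1,\dots,u_h\text{ lie in an arc of length }a]\gtrsim a^{h-1},\qquad
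\PP\Big[\prod_{i=2}^\kappa\rho_{1i}\le a\Big]\gtrsim a\log^{\kappa-2}\frac ea.
\]
\end{itemize}
\end{proposition}

The next proposition gives the cost of discarding nodes. For $s\ge1$ and $C\in\cF$,
put
\[
d_C=\min_{l\in C}\langle l\rangle,\qquad
V_C=\exp\Big(|W_0|+\sum_{l\in C}|W_l|\Big),\qquad
a_j(C)=\frac{V_C\,Z_j(C)}{d_C\,(1+d_C/R)^{b+2}}.
\]
Each positive integer equals $d_C$ for only $O(1)$ sets $C\in\cF$. Fix a total order
$\prec$ on $\cF$ along which $d_C$ is nondecreasing.

\begin{proposition}\label{pro:upper}
Let $s\ge b$. Define
\begin{equation}\label{eq:Y}
Y^2=\min_{(n_C)}\ \sum_C a_{n_C}(C)^2\prod_{B\prec C}\Big(\frac{d_C}{d_B}\Big)^{2n_B},
\end{equation}
where $B$ and $C$ run over the clusters, and the integers $n_C\ge0$ satisfy
$\sum_Cn_C\le b$. Then $\E S\lesssim\E Y^2$.
\end{proposition}

The last proposition limits what any polynomial $Q$ in \eqref{eq:K} can achieve.
When $L>1$ we write
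\[
\Lambda=\log^{\kappa-2}(eR).
\]

\begin{proposition}\label{pro:lower}
Put $\Omega=R^{1/2}$ if $L\le1$ and $\Omega=R\Lambda$ if $L>1$. There is $R_0=O(1)$
such that, if $s\ge1$, $R\ge R_0$ and $0\le j\le\kappa-1$, then
\[
\E S\gtrsim\E\Big[\Big(\Delta_j+\frac1{R^j\Omega}\Big)^{-2}\Big],\qquad
\Delta_j=\max_{1\le l\le j+1}\ \prod_{i=j+2}^{\kappa+1}\rho_{li}.
\]
\end{proposition}

\subsection{Sample model (a)}
Setting $L=m$ in Theorem~\ref{thm:finite} gives the exact range in which
\cite[Theorem~6]{XS} holds.

\begin{corollary}
For independent uniform nodes, the expected risk is infinite if and only if $m<2N$.
\end{corollary}

\subsection{Sample model (b)}
\subsubsection{Sample model (b) with $T\le1/m$}
Here the windows do not overlap. The following estimates hold uniformly in $m$, $N$
and $L$.

\begin{theorem}\label{thm:narrow}
Let $0<L\le1$. The following hold with absolute constants.

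\noindent{\rm(i) Case $m>N$.} We have
\[
\E S\asymp\frac Nm\,\log\frac{4}{(1-L)+(1-N/m)}.
\]
{\rm(ii) Case $m\le N$.} If $L<1$, then
\[
\E S\asymp\frac mN+\Big(\frac mN\Big)^3\log\frac1{1-L}.
\]
\end{theorem}

Thus every fixed $L<1$ gives the same order of risk as equidistant sampling, for all
$m$ and $N$. For $L=1$, the divergence stated in \cite[Theorem~8]{XS} holds exactly
when $m\le N$. A single surplus sample reduces $\E S$ from infinity to order
$\log N$.

\subsubsection{Sample model (b) with $T>1/m$}
Now $\kappa$ windows can overlap, and clusters of $\kappa$ nodes determine the rate.

\begin{theorem}\label{thm:wide}
Let $L>1$ and $m-N\ge\max\{2,L/2\}$. Put $\kappa=\lceil L\rceil$, $R=m/(m-N)$ and
\[
\Phi_\kappa(R)=R\log^{2\kappa-4}(eR)+\sum_{1\le j<(\kappa-1)/2}
\Big(R^{j+1}\log^{\kappa-2}(eR)\Big)^{\frac{\kappa-1-2j}{\kappa-1-j}}.
\]
Then, with constants depending only on $L$,
\[
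\E S\asymp\frac Nm\,\Phi_\kappa(R),\qquad
\E\|\hx-\px\|^2\asymp\frac{N\epsilon^2}{m^2}\,\Phi_\kappa(R).
\]
\end{theorem}

\section{Numerical Values of the Rates}\label{sec:table}
Table~\ref{tab:rates} lists the leading terms given by Theorems~\ref{thm:narrow}
and~\ref{thm:wide}. At the smallest admissible $m>N$ we have $R\asymp N$. Replacing
$R$ by $N$ in the table therefore gives the height of the finite part of the
interpolation peak.

\begin{table}[ht]
\centering
\caption{Range of finite risk, and order of $\E S$ as $R=m/(m-N)\to\infty$ with $L$
fixed.}\label{tab:rates}
\medskip
\begin{tabular}{lll}
\toprule
Window & Finite risk & Order of $\E S$\\
\midrule
$L<1$ & all $m$ & $1$\\
$L=1$ & $m\ge N+1$ & $\log R$\\
$1<L\le2$ & $m\ge N+2$ & $R$\\
$2<L\le3$ & $m\ge N+2$ & $R\log^2R$\\
$3<L\le4$ & $m\ge N+2$ & $R\log^4R$\\
$4<L\le5$ & $m\ge N+3$ & $R^{4/3}\log^2R$\\
$5<L\le6$ & $m\ge N+3$ & $R^{3/2}\log^3R$\\
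$6<L\le7$ & $m\ge N+4$ & $R^{8/5}\log^4R$\\
$7<L\le8$ & $m\ge N+4$ & $R^{9/5}\log^{18/5}R$\\
\bottomrule
\end{tabular}
\end{table}

For $\kappa\ge2$ the exponent of $R$ is
\[
\beta_\kappa=\max_{0\le j<(\kappa-1)/2}\frac{(j+1)(\kappa-1-2j)}{\kappa-1-j}.
\]
The function $x(1-2x)/(1-x)$ attains its maximum $3-2\sqrt2$ on $[0,1/2]$ at
$x=1-1/\sqrt2$. Hence $\beta_\kappa/\kappa\to3-2\sqrt2$.

\section{Conclusions}\label{sec:concl}
We have determined when the expected reconstruction risk is finite for the whole
family of uniform jitters, from small perturbations of a grid to independent
sampling. For each fixed window we have also found its order at all sample sizes. The
constants in Theorem~\ref{thm:wide} depend on $L$. When $L$ grows with $m$, as in
model (a), our results therefore decide finiteness but do not give a uniform rate.

\appendix
\section{Proof of Main Theorems}\label{app:thm}
We first record three elementary facts.

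\emph{Localization.} Given a point $u$ and integers $n\ge0$, $M\ge1$, put
$n'=\lfloor n/M\rfloor+1$ and
$F(v)=\big(\frac1{n'}\sum_{k=0}^{n'-1}z(v-u)^k\big)^M$. Since $n'\ge(n+1)/M$,
\begin{equation}\label{eq:local}
F\in\cP_n,\qquad F(u)=1,\qquad
|F(v)|\le\min\Big\{1,\frac{Mm}{(n+1)|v-u|}\Big\}^M.
\end{equation}

\emph{Decoupling.} Take at most three pairwise disjoint sets $C_i\in\cF$, and let
$U_i\ge0$ depend only on $(\xi_l)_{l\in C_i}$. Condition on these coordinates and
apply H\"older's inequality and \eqref{eq:expmom}. This gives
\begin{equation}\label{eq:decouple}
\E\prod_iV_{C_i}^2U_i\lesssim\prod_i\E U_i.
\end{equation}

\emph{One gap.} The real variable $G=1+\xi_2-\xi_1$ has density $(L-|x-1|)_+/L^2$.
If $L\le1$, $0\le a\le1$ and $1-L+a>0$, direct integration gives
\begin{equation}\label{eq:gap}
\E(G+a)^{-2}=\frac1{L^2}\log\frac{(1+a)^2}{(1+a)^2-L^2}\asymp\log\frac4{1-L+a}.
\end{equation}

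\subsection{Proof of Theorem~\ref{thm:finite}}
\begin{proof}
By \eqref{eq:risk} and $\sigma_r^{-2}\le S\le r\sigma_r^{-2}$, it is enough to
consider $\E S$. Sufficiency follows from Theorems~\ref{thm:narrow}
and~\ref{thm:wide}, proved below. If none of (i)--(iii) holds, we are in one of three
cases. In the last two, constants may also depend on $m$.

\emph{Case $m\le N$, $L\ge1$.} For $m\le N$, the trace $S$ of $(\pA\pA^*)^{-1}$ is
the sum of the inverse squared distances from each row to the span of the other rows.
Each row has squared norm $N$. Rows $l$ and $l+1$ are at squared distance at most
$4\pi^2N^3(1+\xi_{l+1}-\xi_l)^2/m^2$. Hence, for every $L$,
\begin{equation}\label{eq:rows}
\E S\ge\max\Big\{\frac mN,\ \frac1{4\pi^2}\Big(\frac mN\Big)^3\E G^{-2}\Big\}
\qquad(m\le N).
\end{equation}
For $L\ge1$ the density of $G$ is at least $x/L^2$ on $(0,1)$, so $\E G^{-2}=\infty$.

\emph{Case $s=1$, $L>1$.} Here $m\ge4$. Every monic $f$ of degree $N-1$ satisfies
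$S\ge(\sum_l|f(u_l)|^2)^{-1}$. Take $f=\prod_{i\ne1,3}(z-z_i)$. By
Proposition~\ref{pro:tails}(iii) and independence, both $|u_1-u_2|\le a$ and
$|u_3-u_4|\le a$ hold with probability $\gtrsim a^2$. On this event
$S\gtrsim a^{-2}$. Thus $\PP[S>y]\gtrsim1/y$ for large $y$, and $\E S=\infty$.

\emph{Case $s\ge1$, $L>2s$.} Here $2s+1\le\kappa\le m$. Take
$f=\prod_{i=s+2}^m(z-z_i)$, which has degree $N-1$. With probability
$\gtrsim a^{2s}$, the nodes $u_1,\dots,u_{2s+1}$ lie in an arc of length $a$. Then
$|f(u_l)|\lesssim a^s$ for all $l$, so $S\gtrsim a^{-2s}$. Again
$\PP[S>y]\gtrsim1/y$ for large $y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:narrow}}
\begin{proof}
\textbf{Case $m>N$.} If $N/m\le1/4$, then $NT\le1/4$ and Proposition~\ref{pro:var}
gives the claim. We may therefore assume $N/m>1/4$ and omit the factor $N/m$.

Let $B$ be a cluster that maximizes $a_0$. If $a_0(B)\le R^2$, take all $n_C=0$ in
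\eqref{eq:Y}. Otherwise take $n_B=1$, and note that
$a_0(C)^2\le R^{-2}(a_0(B)a_0(C))^{3/2}$ for every cluster $C$. In both cases
\[
Y^2\le\sum_{C}\min\{a_0(C),R^2\}^2+\sum_{B}a_1(B)^2
+R^{-2}\sum_{B\cap C=\emptyset}d_C^2\big(a_0(B)a_0(C)\big)^{3/2},
\]
where the sums now run over $\cF$. Proposition~\ref{pro:tails}(i) gives
$\E Z_0(C)^{3/2}\lesssim1$ and $\E\min\{Z_0(C),y\}^2\le1+2\log y$ for $y\ge1$. By
\eqref{eq:decouple},
\[
\E Y^2\lesssim\sum_{d\ge1}\frac{\log(edR^2)}{d^2}
+R^{-2}\Big(\sum_{d\ge1}d^{-3/2}\Big)\sum_{d\ge1}\frac{d^{1/2}}{(1+d/R)^{9/2}}
\lesssim\log(eR).
\]
If $L<1$, taking all $n_C=0$ and using $Z_0(C)\le1/(1-L)$ also gives
$\E Y^2\lesssim\log\frac e{1-L}$. The smaller of the two bounds is
$\lesssim\log\frac4{1-L+1/R}$. Since $1/R=1-N/m$, Proposition~\ref{pro:upper} gives
the upper bound.

For $R<R_0$ the lower bound follows from $S\ge N/m$. For $R\ge R_0$ we apply
Proposition~\ref{pro:lower} with $j=0$. Since $\Delta_0\le G$, \eqref{eq:gap} yields
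\[
\E S\gtrsim\log\frac4{1-L+R^{-1/2}}\ge\frac12\log\frac4{1-L+1/R}.
\]
The last step uses $1-L+R^{-1/2}\le2(1-L+1/R)^{1/2}$.

\medskip\noindent
\textbf{Case $m\le N$.} Put $\nu=m/N$. The lower bound follows from \eqref{eq:rows}
and \eqref{eq:gap}.

Column $l$ of $\pA^\dagger$ is the shortest coefficient vector of an element of
$\cP_{N-1}$ that equals $1$ at $u_l$ and $0$ at the other nodes. Let $F_l$ be given
by \eqref{eq:local} with center $u_l$, $n=N-m$ and $M=2$. By Parseval's identity,
\[
S\le\frac1m\sum_l\int_0^m|\ell_l(u)F_l(u)|^2\mrd u.
\]
Write $\rho=\rho(u-u_l)$. Then $|F_l(u)|\lesssim\min\{1,\nu/\rho\}^2$. This follows
from \eqref{eq:local} if $N\ge2m$, and from $|F_l|\le1$ otherwise.

In the product in \eqref{eq:cardinal}, only the factors with $i=l\pm1$ can exceed
$1$, and each is at most $1+\rho/\rho_{li}$. By \eqref{eq:count}, at most one index
$i\ne l$ has $\rho_{li}<1/2$. Hence the product is $\lesssim1+\rho X_l$, and
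$\E X_l^2\lesssim\E G^{-2}$. Both $\rho$ and $X_l$ depend only on
$\xi_{l-1},\xi_l,\xi_{l+1}$. Conditioning on these and using \eqref{eq:expmom}, we
obtain
\[
\E\int_0^m|\ell_lF_l|^2\mrd u
\lesssim\E\int_0^m\frac{1+\rho^2X_l^2}{\langle u-u_l\rangle^2}
\min\Big\{1,\frac\nu\rho\Big\}^4\mrd u
\lesssim\nu+\nu^3\,\E G^{-2}.
\]
Together with \eqref{eq:gap}, this proves the upper bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wide}}
\begin{proof}
If $NT\le1/4$, then $R\le4/3$ and Proposition~\ref{pro:var} gives the claim.
Otherwise $N/m>1/(4L)$, and we must show that
\begin{equation}\label{eq:goal}
\E S\asymp R\Lambda^2+\sum_{1\le j<(\kappa-1)/2}(R^{j+1}\Lambda)^{2-\theta_j}.
\end{equation}

\medskip\noindent\textbf{Step 1: The lower bound.}
For $R<R_0$ we use $S\ge N/m$. Let $R\ge R_0$, $0\le j<(\kappa-1)/2$ and
$y=R^{j+1}\Lambda$. Proposition~\ref{pro:lower} gives
$\E S\gtrsim y^2\,\PP[\Delta_j\le1/y]$. For $j=0$ this probability is
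$\gtrsim\Lambda/y$ by Proposition~\ref{pro:tails}(iii). For $j\ge1$ we have
$\Delta_j\le1/y$ whenever $u_1,\dots,u_\kappa$ lie in an arc of length
$y^{-1/(\kappa-1-j)}$, which has probability $\gtrsim y^{-\theta_j}$. So $\E S$
dominates each term in \eqref{eq:goal}.

\medskip\noindent\textbf{Step 2: Choosing the nodes to discard.}
Fix $y\ge1$. Write $[x]_1=\min\{1,x\}$ and $\phi(x)=[x^2]_1$. Define, for $1\le j<b$,
\begin{align*}
\Xi_j&=\sum_B\phi\Big(\frac{a_j(B)}y\Big)
 \Big[\sum_C\phi\Big(\frac{a_0(C)d_C^{j+1}}y\Big)\Big]_1,\\
\Xi'&=\sum_B\phi\Big(\frac{a_0(B)}y\Big)
 \Big[\sum_C\phi\Big(\frac{a_1(C)d_C}{d_By}\Big)\Big]_1,\\
\Xi''&=\sum_B\phi\Big(\frac{a_0(B)}y\Big)
 \bigg[\sum_C\phi\Big(\frac{a_0(C)d_C}{d_By}\Big)
 \Big[\sum_D\phi\Big(\frac{a_0(D)d_D^2}{d_Bd_Cy}\Big)\Big]_1\bigg]_1.
\end{align*}
The sums run over pairwise disjoint members $B\prec C\prec D$ of $\cF$. We claim that
\begin{equation}\label{eq:union}
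\PP[Y^2>5y^2]\le\PP\Big[\max_{C\in\cF}a_b(C)>y\Big]
+\sum_{j=1}^{b-1}\E\Xi_j+\E\Xi'+\E\Xi''.
\end{equation}
Assume that $Y^2>5y^2$ and that $a_b(C)\le y$ for all $C$. We show that one of
$\Xi_j,\Xi',\Xi''$ is at least $1$. We use repeatedly that $\sum x_i^2>1$ implies
$\sum\phi(x_i)\ge1$. In the rest of this step, sums run over clusters.

Taking all $n_C=0$ in \eqref{eq:Y} shows that there is a first cluster $C_1$ with
$\sum_{C\preceq C_1}a_0(C)^2>y^2$. Let $j\in\{0,\dots,b-1\}$ be the least integer
with $a_{j+1}(C_1)\le y$. Take $n_{C_1}=j+1$ and all other $n_C=0$. The clusters up
to and including $C_1$ then contribute at most $2y^2$ to \eqref{eq:Y}, so
\begin{equation}\label{eq:rest}
\sum_{C\succ C_1}a_0(C)^2(d_C/d_{C_1})^{2j+2}>y^2.
\end{equation}
If $j\ge1$, then $a_j(C_1)>y$, and the term $B=C_1$ shows that $\Xi_j\ge1$.

If $j=0$, let $C_2$ be the first cluster at which the partial sum in \eqref{eq:rest}
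exceeds $y^2$. If $a_1(C_2)d_{C_2}/d_{C_1}>y$, then the terms with $B\preceq C_1$ and
$C=C_2$ give $\Xi'\ge1$, because $d_B\le d_{C_1}$. Otherwise take
$n_{C_1}=n_{C_2}=1$, which is allowed since $b\ge2$. The clusters up to and including
$C_2$ contribute at most $4y^2$, so
\[
\sum_{D\succ C_2}\Big(\frac{a_0(D)d_D^2}{d_{C_1}d_{C_2}}\Big)^2>y^2.
\]
The terms with $B\preceq C_1\prec C\preceq C_2\prec D$ now give $\Xi''\ge1$, because
$d_B\le d_{C_1}$ and $d_C\le d_{C_2}$. This proves \eqref{eq:union}.

\medskip\noindent\textbf{Step 3: Expectations at a fixed level.}
Put $\lambda=\lambda(y)=\log^{\kappa-2}(eRy)$ and $w(d)=(1+d/R)^{-b-1}$. Then
\begin{equation}\label{eq:sums}
\sum_{d\ge1}d^\alpha w(d)\lesssim R^{\alpha+1}\qquad(-1/2\le\alpha\le b-1).
\end{equation}
For $x>0$ we have $\E\phi(xZ)=\int_0^12t\,\PP[Z>t/x]\mrd t$. Hence
Proposition~\ref{pro:tails}(ii) gives
\[
\E\phi(xZ_0(C))\lesssim x\log^{\kappa-2}(e+1/x),\qquad
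\E\phi(xZ_j(C))\lesssim x^{\theta_j}\quad(1\le j<b).
\]
Every factor $\phi(\cdot)$ in Step 2 has the form $\phi_C=\phi(\gamma a_j(C)/y)$ with
a deterministic $\gamma\ge1$. It is at most $V_C^2\phi(xZ_j(C))$, where
$x=\gamma(1+d_C/R)^{-b-2}/(d_Cy)$. For this $x$ we have
$\log^{\kappa-2}(e+1/x)\lesssim\lambda\,(1+d_C/R)$. By \eqref{eq:decouple}, the
expectation of a product of at most three such factors on disjoint sets is therefore
$\lesssim$ the product of the corresponding numbers
\[
p_C=\frac{\gamma\lambda\,w(d_C)}{d_Cy}\quad(j=0),\qquad
p_C=w(d_C)\Big(\frac{\gamma}{d_Cy}\Big)^{\theta_j}\quad(1\le j<b).
\]
The truncations can be kept. For example,
\begin{align*}
\E\Big(\phi_B\Big[\sum_C\phi_C\Big[\sum_D\phi_D\Big]_1\Big]_1\Big)
&\le\min\Big\{\E\phi_B,\ \sum_C\min\Big\{\E\phi_B\phi_C,\
\sum_D\E\phi_B\phi_C\phi_D\Big\}\Big\}\\
&\lesssim p_B\Big[\sum_Cp_C\Big[\sum_Dp_D\Big]_1\Big]_1.
\end{align*}
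Using \eqref{eq:sums} and $\theta_j>1$, we obtain
\begin{equation}\label{eq:Xij}
\E\Xi_j\lesssim y^{-\theta_j}\big[\lambda R^{j+1}/y\big]_1.
\end{equation}
For $\Xi'$ and $\Xi''$, fix $B$ and put $v=\lambda R/(d_By)$. In the bound for
$\Xi'$, the sum over $C$ is $\lesssim R(d_By)^{-\theta_1}\le v^{\theta_1}$. In the
bound for $\Xi''$, the sum over $D$ is $\lesssim vR/d_C$. Since $[x]_1\le x^{1/2}$,
the sum over $C$ is then
\[
\lesssim\sum_{d\ge1}\frac vR\,w(d)\Big(\frac{vR}d\Big)^{1/2}\lesssim v^{3/2}.
\]
With $\theta=\min\{\theta_1,3/2\}>1$, it follows that
\begin{equation}\label{eq:Xip}
\E\Xi'+\E\Xi''\lesssim\sum_{d\ge1}\frac\lambda{dy}
\Big[\Big(\frac{\lambda R}{dy}\Big)^\theta\Big]_1.
\end{equation}

\medskip\noindent\textbf{Step 4: Integration over the level.}
For each fixed $\varepsilon>0$ and all $0<y_0\le R^b\Lambda$, $y\ge1$, we have
$\lambda(y)\lesssim\Lambda\max\{1,y/y_0\}^\varepsilon$. We take $\varepsilon$ small,
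depending only on $\kappa$, and split each integral at $y_0$. With
$y_0=R^{j+1}\Lambda$, \eqref{eq:Xij} gives
\[
\int_1^\infty y\,\E\Xi_j\mrd y
\lesssim\int_0^{y_0}y^{1-\theta_j}\mrd y
+\int_{y_0}^\infty y^{1-\theta_j}\Big(\frac{y_0}y\Big)^{1-\varepsilon}\mrd y
\lesssim(R^{j+1}\Lambda)^{2-\theta_j}.
\]
If $2j<\kappa-1$, this is a term of \eqref{eq:goal}. Otherwise it equals
$R\Lambda^{1/(j+1)}\le R\Lambda^2$. In the term of \eqref{eq:Xip} with index $d$ we
take $y_0=R\Lambda/d$, and obtain in the same way
\[
\int_1^\infty y\,(\E\Xi'+\E\Xi'')\mrd y
\lesssim\sum_{d\ge1}\frac\Lambda d\cdot\frac{R\Lambda}d\lesssim R\Lambda^2.
\]
Finally, by Proposition~\ref{pro:tails}(ii) and \eqref{eq:decouple},
\[
\int_0^\infty2y\,\PP\Big[\max_{C\in\cF}a_b(C)>y\Big]\mrd y
\le\sum_{C\in\cF}\E a_b(C)^2\lesssim\sum_{d\ge1}d^{-2}\lesssim1.
\]
Since $\E Y^2\le5+10\int_1^\infty y\,\PP[Y^2>5y^2]\mrd y$, the upper bound in
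\eqref{eq:goal} follows from \eqref{eq:union} and Proposition~\ref{pro:upper}.
\end{proof}

\section{Proof of Propositions}\label{app:pro}
\subsection{Proof of Proposition~\ref{pro:var}}
\begin{proof}
Let $\boldsymbol v(u)=(1,z(u),\dots,z(u)^{N-1})$. The row vectors $\boldsymbol c$
with $\boldsymbol c\pA=\boldsymbol v(u)$ form an affine space of dimension $s$, whose
shortest element is $\boldsymbol v(u)\pA^\dagger$. Let $Q$ be admissible in
\eqref{eq:K}. Lagrange interpolation of $fQ$, for $f\in\cP_{N-1}$, shows that
$c_l=Q(u_l)\ell_l(u)$ defines an element of this space. The affine map
$Q\mapsto\boldsymbol c$ is injective, because $s<m$ and no $\ell_l(u)$ vanishes. Its
domain has dimension $s$, so it is onto. Thus
$K(u)=\|\boldsymbol v(u)\pA^\dagger\|^2$, and Parseval's identity gives
$S=m^{-1}\int_0^mK(u)\mrd u$. The law of the set of nodes is invariant under
$u\mapsto u+1$, which proves the formula for $\E S$.

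The Cauchy--Schwarz inequality gives $S\ge N^2/\|\pA\|_F^2=N/m$. For the last claim,
return to the frequencies $k\in\Gamma$, and let $\tilde{\pA}$ be the matrix with all
$\xi_l=0$. All its singular values equal $\sqrt m$. We have
$\pA=\sum_{n\ge0}\boldsymbol D_1^n\tilde{\pA}\boldsymbol D_2^n/n!$, where
$\boldsymbol D_1=\operatorname{diag}(2\pi\mri\xi_l/m)$ and
$\boldsymbol D_2=\operatorname{diag}(k)$. If $NT\le1/4$, then
$\|\boldsymbol D_1\|\|\boldsymbol D_2\|\le\pi/8$. Hence
$\|\pA-\tilde{\pA}\|\le(e^{\pi/8}-1)\sqrt m<\sqrt m/2$, and $S\le4N/m$.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:cardinal}}
\begin{proof}
Put $\psi(u)=|z(u)-1|/\rho(u)$, with $\psi(0)=2\pi/m$. Then
$\psi(u)\asymp\langle u\rangle/m$. Since $\prod_{i\ne0}|z(i)-1|=m$, we have
$\prod_{i\in\Zm}\psi(i)=2\pi$. We claim that
\[
\Psi(u):=\prod_i\psi(u-u_i)\asymp e^{-W_p}
\qquad\text{for }u=p+v,\quad -\kappa\le v\le\kappa.
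\]
For the $O(1)$ indices with $|p-i|\le4\kappa$, we have $\psi(u-u_i)\asymp\psi(p-i)$,
and their contribution to $W_p$ is $O(1)$. For the other indices,
$|v-\xi_i|<|p-i|/2$, and Taylor's formula for $\log|2\sin(\pi\,\cdot/m)|$ gives
\[
\log\psi(u-u_i)=\log\psi(p-i)+(v-\xi_i)\chi(p-i)+O(|p-i|^{-2}).
\]
The terms $v\chi(p-i)$ sum to zero because $\chi$ is odd and $m$-periodic, and the
errors sum to $O(1)$. This proves the claim. Now \eqref{eq:cardinal} follows from the
identity
\[
|\ell_l(u)|=\frac{\Psi(u)}{\Psi(u_l)}\cdot\frac{\psi(0)}{\psi(u-u_l)}
\prod_{i\ne l}\frac{\rho(u-u_i)}{\rho_{li}}.
\]
Since $|\chi(i)|\le1/|i|$, the coordinates in $J$ contribute $O(1)$ to $W_p$. The
other terms are independent and centered, and the squares of their ranges sum to
$O(1)$. Hoeffding's lemma gives \eqref{eq:expmom}.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:tails}}
\begin{proof}
\textbf{Part (i).} Here $\#C\le2$, so $Z_1(C)\le1$. The variable $Z_0(C)$ can exceed
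$1$ only if $C$ consists of two neighboring indices. It is then the reciprocal of a
gap between their nodes. There are at most two such gaps, and each has the law of
$G$. It remains to note that $G\ge1-L$ and that
$\PP[G\le a]=(a-1+L)_+^2/(2L^2)\le a^2/2$ for $0<a\le1$.

\medskip\noindent\textbf{Part (ii).} All nodes now have density at most $1$. We make
two preparations.

Suppose that $Z_j(C)>0$. Among the subsets $J\subset C$ of size $\#C-j$, choose one
that maximizes the product of $\rho_{li}$ over its pairs. Let $l_0\in J$ minimize
$\prod_{i\in J\setminus\{l_0\}}\rho_{l_0i}$, and put $P=J\setminus\{l_0\}$.
Exchanging $l_0$ for another element of $C\setminus P$ cannot increase the product
over pairs. Therefore
\begin{equation}\label{eq:fekete}
\#(C\setminus P)=j+1,\qquad
Z_j(C)\le\prod_{i\in P}\rho_{li}^{-1}\quad\text{for every }l\in C\setminus P.
\end{equation}
There are $O(1)$ possible sets $P$, so we may treat each fixed $P$ separately. If $P$
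is empty, then $Z_j(C)\le1$. We may thus assume $P\ne\emptyset$ and $y\ge1$.

Next, let $\eta(u)$ be the minimum of $1$ and the distance from $u$ to the endpoints
of the arcs $I_i$, $i\in C$. Then $\E\,\eta(u_l)^{-\alpha}\lesssim1$ for each fixed
$0<\alpha<1$. By \eqref{eq:count},
\begin{equation}\label{eq:pin}
\text{if $\#C=\kappa+1$, then for every $u$ some $i\in C$ has }
\operatorname{dist}(u,I_i)\ge\eta(u).
\end{equation}

\emph{The tail of $Z_0$.} Let $C\setminus P=\{l\}$ and condition on $u_l$. The
variables $\rho_{li}$ are then independent, with $\PP[\rho_{li}\le a]\le2a$. For
independent uniform variables $U_i$ on $(0,1)$,
\begin{equation}\label{eq:produnif}
\PP[U_1\cdots U_d\le a]=a\sum_{i=0}^{d-1}\frac{\log^i(1/a)}{i!}\qquad(0<a\le1).
\end{equation}
So a product of at most $\kappa-1$ of the $\rho_{li}$ is at most $a$ with probability
$\lesssim a\log^{\kappa-2}(e+1/a)$, for every $a>0$. This settles the case
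$\#C\le\kappa$. If $\#C=\kappa+1$, take $i$ from \eqref{eq:pin} with $u=u_l$. Almost
surely $i\in P$. Condition also on $u_i$, and apply the last estimate to
$P\setminus\{i\}$ with $a=1/(y\rho_{li})\ge1/y$. The claim follows, because
$\E[\rho_{li}^{-1}\mid u_l]\lesssim\log(e/\eta(u_l))$ has expectation $O(1)$.

\emph{The tail of $Z_j$ for $1\le j<b$.} Put $d_*=\kappa-1-j\ge0$ and fix
$\theta\in(1,2)$. Condition on the nodes of $C\setminus P$. Let $a$ be their
diameter, attained by a pair $l,l'$. We may assume $0<a\le1/2$, and we treat each of
the $O(1)$ possible pairs separately. By Markov's inequality, the conditional
probability that $\prod_{i\in P}\rho_{li}\rho_{l'i}<y^{-2}$ is at most
\[
y^{-\theta}\prod_{i\in P}\E_{u_i}(\rho_{li}\rho_{l'i})^{-\theta/2}.
\]
Each factor is $\lesssim a^{1-\theta}$. To see this, integrate separately over the
points within $a/2$ of $u_l$, those within $a/2$ of $u_{l'}$, and the rest.

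If $\#C\le\kappa$, there are at most $d_*$ factors. If $\#C=\kappa+1$, there are
$d_*+1$, and we claim that one of them is $\lesssim\eta(u_l)^{1-\theta}$. This is
clear when $\eta(u_l)\le2a$. When $\eta(u_l)>2a$, the index $i$ given by
\eqref{eq:pin} lies in $P$, and it satisfies $\rho_{li}\ge\eta(u_l)$ and
$\rho_{l'i}\ge\rho_{li}/2$. This proves the claim. In all cases the conditional
probability is
\[
\lesssim y^{-\theta}a^{(1-\theta)d_*}\eta(u_l)^{1-\theta}.
\]
Given $u_l$, the event $2^{-n-1}<a\le2^{-n}$ has probability $\lesssim2^{-nj}$.
Averaging over $u_l$, we see that this range of $a$ contributes
\begin{equation}\label{eq:dyadic}
\lesssim y^{-\theta}\,2^{-n(j-(\theta-1)d_*)}
\end{equation}
to $\PP[Z_j(C)>y]$. If $d_*\le j$, take $\theta=\theta_j$ and sum the geometric
series. If $d_*>j$, then $\theta_j=1+j/d_*$, and the bound in \eqref{eq:dyadic}
equals $y^{-\theta_j}(y2^{-nd_*})^{\theta_j-\theta}$. Use a fixed
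$\theta\in(\theta_j,2)$ when $y2^{-nd_*}\ge1$, and a fixed $\theta\in(1,\theta_j)$
otherwise. Both geometric series sum to $O(y^{-\theta_j})$.

\emph{The second moment of $Z_b$.} Taking a geometric mean in \eqref{eq:fekete}, we
see that it suffices to bound the expectation of
\begin{equation}\label{eq:bip}
\prod_{i\in P}\ \prod_{l\in C\setminus P}\rho_{li}^{-2/(b+1)}
\end{equation}
on the event that the nodes of $C$ lie in an arc of length $1/2$. Here
$\#P\le\kappa-b\le b$. Give each pair occurring in \eqref{eq:bip} the weight
$2/(b+1)$, and let $\omega(J)$ be the total weight of the pairs inside $J\subset C$.
If $J$ has $d$ elements in $P$ and $n$ outside $P$, then
\[
\#J-1-\omega(J)=d+n-1-\frac{2dn}{b+1}.
\]
This expression is affine in each of $d$ and $n$. On $[1,b]\times[1,b+1]$ it vanishes
at the corner $(b,b+1)$, and it is positive at the other three corners because
$b\ge2$. Hence $\omega(J)<\#J-1$ whenever $\#J\ge2$, with one possible exception. In
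the exceptional case equality holds and $\#J=2b+1\ge\kappa+1$, so that $J=C$ and
$\#C=\kappa+1$.

Let $h=\#C$. Fix the order of the nodes along the arc. Use as coordinates the first
node and the $h-1$ successive gaps. Fix also the order of the sizes of the gaps, and
label them $g_1\le\dots\le g_{h-1}$. There are $O(1)$ such choices. Bound each
distance in \eqref{eq:bip} from below by the largest gap between the two nodes. This
bounds \eqref{eq:bip} by a product $\prod_ig_i^{-c_i}$. The partial sum
$c_1+\dots+c_i$ equals $\sum_J\omega(J)$, where $J$ runs over the maximal runs of
nodes joined by the $i$ smallest gaps. These runs satisfy $\sum_J(\#J-1)=i$. Thus
$c_1+\dots+c_i<i$, except that equality may hold when $h=\kappa+1$ and $i=h-1$.

The first node always ranges over a set of length at most $L$. If $h=\kappa+1$, then
by \eqref{eq:count} the arc spanned by the nodes contains an endpoint of some $I_i$,
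$i\in C$. The first node then ranges over a set of length $O(g_{h-1})$, and
integrating it out lowers $c_{h-1}$ by $1$. After this, $c_1+\dots+c_i<i$ for every
$i$. Successive integration over $g_1\le\dots\le g_{h-1}\le1$ gives a finite constant
that depends only on $\kappa$.

\medskip\noindent\textbf{Part (iii).} The arcs $I_1,\dots,I_\kappa$ share an arc of
length $4c$, where $c=(L-\kappa+1)/4>0$. With probability $\gtrsim1$, $u_1$ lies in
its middle half. Given such a $u_1$, the differences $u_i-u_1$, $2\le i\le\kappa$, are
independent and have density $1/L$ on $(0,c)$. The first bound follows at once, and
the second follows from \eqref{eq:produnif}.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:upper}}
\begin{proof}
Fix a point $u\in[0,1]$ that is not a node, and admissible integers $n_C$. From each
cluster $C$ discard $n_C$ indices so that the minimum defining $Z_{n_C}(C)$ is
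attained, or discard all of $C$ if $n_C\ge\#C$. Let $\cD$ be the set of discarded
indices. Let $F$ be given by \eqref{eq:local} with center $u$, $n=s-b$ and $M=b+2$.
Since $s-b+1\ge s/b$, we have $|F(u_l)|\lesssim(1+\langle l\rangle/R)^{-b-2}$. The
polynomial
\[
Q(v)=F(v)\prod_{i\in\cD}\frac{z(v)-z_i}{z(u)-z_i}
\]
is admissible in \eqref{eq:K} and vanishes at the discarded nodes. For $l\notin\cD$
and $i\in\cD$,
\[
\Big|\frac{z_l-z_i}{z(u)-z_i}\Big|\asymp
\frac{\rho_{li}}{\rho(u-u_i)}\cdot\frac{\langle l-i\rangle}{\langle i\rangle}.
\]
The first quotient on the right cancels the factor with index $i$ in
\eqref{eq:cardinal}. Therefore
\[
|Q(u_l)\ell_l(u)|\lesssim
\frac{e^{W_l-W_0}}{\langle l\rangle(1+\langle l\rangle/R)^{b+2}}
\prod_{i\in\cD}\frac{\langle l-i\rangle}{\langle i\rangle}
\prod_{i\notin\cD\cup\{l\}}\rho_{li}^{-1}.
\]
Let $C$ be the cluster of $l$. Only $O(1)$ indices outside $C$ have $\rho_{li}<1$,
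and each of them has $\rho_{li}>1/(2\kappa+2)$. So the last product is
$\lesssim Z_{n_C}(C)$. If $i$ belongs to the cluster $B$, then
$\langle l-i\rangle/\langle i\rangle\lesssim\max\{1,d_C/d_B\}$. This maximum is
$d_C/d_B$ when $B\prec C$ and is $1$ otherwise. Summing the squares over $l$ gives
$K(u)\lesssim Y^2$, and Proposition~\ref{pro:var} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:lower}}
\begin{proof}
Condition on $\xi_1,\dots,\xi_{\kappa+1}$, which determine $\Delta_j$, and write
$\PP'$ and $\E'$ for the conditional probability and expectation. If $R_0$ is large,
we can split $\{\kappa+2,\dots,m\}$ into blocks of consecutive integers, each with
between $0.01R$ and $0.03R$ elements. We may also assume that every arc of length
$R/(4\pi)>0.07R$ contains all the nodes of some block. List the blocks as
$B_1,B_2,\dots$ in order of their distance from $0$. Then
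\begin{equation}\label{eq:blocks}
1+|l|/R\asymp n\qquad(l\in B_n).
\end{equation}

\medskip\noindent\textbf{Step 1: Every block has large weight.}
Put $\Sigma_n=(\sum_{l\in B_n}e^{2W_l}X_l^2)^{1/2}$. We claim that
\begin{equation}\label{eq:weight}
\PP'[\Sigma_n<\tau^3\Omega]\lesssim\tau\qquad(0<\tau\le1).
\end{equation}
Let $L\le1$. Since $X_l\ge1$, the Cauchy--Schwarz inequality gives
$\Sigma_n^{-2}\le(\#B_n)^{-2}\sum_{l\in B_n}e^{-2W_l}$. Hence
$\E'\Sigma_n^{-2}\lesssim1/R$ by \eqref{eq:expmom}, and Markov's inequality proves
\eqref{eq:weight}.

Let $L>1$ and put $y=\tau^2R\Lambda$. If $y\le1$, then \eqref{eq:weight} follows from
$X_l\ge1$ and $\PP'[e^{W_l}<\tau]\lesssim\tau$ for a single $l\in B_n$. Suppose
$y>1$. Choose $\asymp R$ disjoint groups $\{l,\dots,l+\kappa-1\}$ in $B_n$. Call a
group \emph{heavy} if $\prod_{i=l+1}^{l+\kappa-1}\rho_{li}\le1/y$, which implies
$X_l\ge y$. The number of heavy groups is binomial. By
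Proposition~\ref{pro:tails}(iii) and $R\le y/\tau^2$, its mean $\mu$ satisfies
\[
\mu\gtrsim\frac1{\tau^2}\Big(\frac{\log(ey)}{\log(eR)}\Big)^{\kappa-2}
\ge\frac{1}{\tau^2\,(1+2\log(1/\tau))^{\kappa-2}}\gtrsim\frac1\tau.
\]
By Chebyshev's inequality, there are more than $\mu/2$ heavy groups except with
probability $O(\tau)$. Next apply \eqref{eq:expmom}, conditioning also on the
coordinates of one group. It shows that the expected number of heavy groups whose
first index has $e^{W_l}<\tau$ is $O(\tau\mu)$. By Markov's inequality, this number
is less than $\mu/2$ except with probability $O(\tau)$. Outside these two events some
$l\in B_n$ has $e^{W_l}X_l\ge\tau y$. This proves \eqref{eq:weight}.

Apply \eqref{eq:weight} with $\tau=c/n^2$ for a small constant $c$, and sum over $n$.
Together with \eqref{eq:expmom}, this gives an event of $\PP'$-probability at least
$1/2$ on which
\begin{equation}\label{eq:good}
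\Sigma_n\gtrsim n^{-6}\Omega\quad\text{for all }n,\qquad
|W_l|\lesssim1\quad(0\le l\le\kappa+1).
\end{equation}

\medskip\noindent\textbf{Step 2: The localized minimizer is uniformly bounded.}
Work on the event \eqref{eq:good}. By \eqref{eq:count}, there is a subset of $[0,1]$
of measure at least $1/2$ on which $\prod_i\rho(u-u_i)\gtrsim1$. Fix $u$ in this set.
By \eqref{eq:cardinal},
\begin{equation}\label{eq:elllow}
|\ell_l(u)|\gtrsim e^{W_l}X_l/\langle l\rangle\qquad(l\in\Zm).
\end{equation}
Let $Q$ attain the minimum $K=K(u)$. Let $F$ be given by \eqref{eq:local} with center
$u$, $n=s$ and $M=7$, and put $H=QF\in\cP_{2s}$. Then $H(u)=1$. Bernstein's
inequality gives $\|H^{(i)}\|_\infty\le(4\pi/R)^i\|H\|_\infty$. In particular
$|H|\ge\|H\|_\infty/2$ on an arc of length $R/(4\pi)$, and hence at all the nodes of
some block $B_n$. At these nodes $|F|\lesssim n^{-7}$ by \eqref{eq:blocks}, so
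$|Q|\gtrsim n^7\|H\|_\infty$. Keeping only this block in \eqref{eq:K}, and using
\eqref{eq:elllow} and \eqref{eq:good}, we get
\[
\sqrt K\gtrsim n^7\|H\|_\infty\frac{\Sigma_n}{nR}\gtrsim\frac\Omega R\,\|H\|_\infty.
\]
Consequently $\|H^{(j+1)}\|_\infty\lesssim\sqrt K/(R^j\Omega)$.

\medskip\noindent\textbf{Step 3: Interpolation at the first $j+1$ nodes.}
For $1\le l\le j+1$, we have
$|H(u_l)|\le|Q(u_l)|\le\sqrt K/|\ell_l(u)|\lesssim\sqrt K/X_l$. Regard $H$ as a
function on the real line, and interpolate it by an algebraic polynomial of degree
$j$ at the points $l+\xi_l$, $1\le l\le j+1$. These points are within $O(1)$ of $u$,
and their mutual distances are at least $\rho_{li}$. The interpolation error formula,
applied to the real and imaginary parts, gives
\[
1=|H(u)|\lesssim\sum_{l=1}^{j+1}|H(u_l)|
\prod_{\substack{1\le i\le j+1\\ i\ne l}}\rho_{li}^{-1}+\|H^{(j+1)}\|_\infty
\lesssim\sqrt K\Big(\Delta_j+\frac1{R^j\Omega}\Big).
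\]
This bound holds on a set of points $u$ of measure at least $1/2$, with conditional
probability at least $1/2$. Averaging over $\xi_1,\dots,\xi_{\kappa+1}$ and applying
Proposition~\ref{pro:var} completes the proof.
\end{proof}

\end{document}
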